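# THE AVERAGE-CASE THRESHOLD OF BASIS PURSUIT IN REDUNDANT DCT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulations have shown that Basis Pursuit degrades sharply when the DCT basis in a DCT–Haar dictionary is replaced by a redundant DCT frame. We determine the exact asymptotic size of this loss. The frame consists of the first $N$ rows of the DCT matrix of size $M=\lceil\rho N\rceil$, with $\rho>1$ fixed. The signal is real and contains $K_p$ cosine atoms with uniformly random locations and signs. It also contains at most $cN$ randomly located one-level Haar atoms, for a small $c=c(\rho)>0$.

We prove that, as $N\to\infty$, Basis Pursuit succeeds with probability $\exp(-\nu 2^{-r}K_p^r/M^{r-1})+o(1)$, where $r=\lceil\rho/(\rho-1)\rceil$ and $\nu=\nu(\rho)$ is a positive integer. The threshold is thus of order $N^{1-1/r}$: sublinear for every $\rho>1$, and $\sqrt N$ for $\rho\ge2$. When $\rho/(\rho-1)$ is not an integer, we also show that failure above this threshold, up to $K_p=cN$, persists for every real Vandermonde frame and every convex penalty invariant under permutations and sign changes.

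***Index Terms***— Sparse representation, union of frames, Basis Pursuit, Prony's method, average-case analysis.

## 1. INTRODUCTION

Oscillating signals rarely have their frequencies on the grid of an orthogonal transform. A standard remedy is to refine the grid, which turns the DCT basis into a redundant frame, and to add a local basis for transients. Given such a dictionary $\mathbf D=[\Phi,\Psi]$ and an observation $\mathbf y=\mathbf D\mathbf x$, the sparse vector $\mathbf x$ is commonly sought by Basis Pursuit (BP) [1]:

$$(P_1):\qquad \arg\min_{\tilde{\mathbf x}}\|\tilde{\mathbf x}\|_1\quad\text{s.t.}\quad \mathbf y=\mathbf D\tilde{\mathbf x}.$$

An algebraic alternative is *ProSparse* [2], which applies Prony's method to a window of samples untouched by the local atoms. Oñativia, Lu and Dragotti [3] adapted it to DCT and Haar atoms. In their experiments, doubling the number of cosines made BP fail at most sparsity levels, which they attributed to coherence. They later found the phase transition of ProSparse [4], but the comparison with BP in redundant frames remained numerical. This leaves the question of how many atoms of a typical signal BP can recover in such a frame.

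Existing theory does not answer it. The average-case guarantees in [5], [6] need a coherence that tends to zero, whereas the correlation of neighbouring atoms at redundancy $\rho$ tends to $(\rho/\pi)\sin(\pi/\rho)$. Linear thresholds are known when the rows of the DCT matrix are chosen at random [7], [8], but here they are consecutive. The super-resolution guarantees in [9], [10] assume a minimum separation, which random supports violate beyond order $\sqrt N$ atoms. Close atoms of opposite signs are known to defeat $\ell_1$ methods [11], [12]. To find the threshold, however, one needs the exact size of the smallest harmful cluster and a proof that nothing else causes failure.

Here, we establish both facts and obtain the limiting probability of success (Theorem 1). For fixed redundancy, random supports and signs, and up to a small constant fraction of active local atoms, the number of recoverable cosines follows a staircase:

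| Redundancy $\rho$ | $[2,\infty)$ | $[\frac32,2)$ | $[\frac43,\frac32)$ | $[\frac r{r-1},\frac{r-1}{r-2})$ |
|---|---|---|---|---|
| Order of the threshold | $N^{1/2}$ | $N^{2/3}$ | $N^{3/4}$ | $N^{1-1/r}$ |

For the frame of [3], where $\rho=2$, the probability of success is $\exp(-K_p^2/4N)+o(1)$. We then show that, away from the jumps of the staircase, the same barrier holds for arbitrary frequency grids, weights and symmetric convex penalties (Theorem 2). Finally, for equal numbers of cosine and Haar atoms, we show that ProSparse has the higher threshold exactly when $\rho\ge2$.

## 2. SPARSE RECONSTRUCTION BASED ON BASIS PURSUIT

### 2.1. Dictionary and signal model

Fix $\rho>1$ and set

$$M=\lceil\rho N\rceil,\qquad r=\Big\lceil\frac{\rho}{\rho-1}\Big\rceil,\qquad \omega_n=\frac{\pi}{M}\Big(n+\frac12\Big).$$

The orthogonal DCT matrix $\mathbf U$ has entries $\gamma_\ell\sqrt{2/M}\cos(\omega_n\ell)$ for $0\le n,\ell<M$, where $\gamma_0=1/\sqrt2$ and $\gamma_\ell=1$ otherwise. The frame $\Phi$ consists of the rows $n<N$. The matrix $\Psi$ is a *local basis*: it is real and orthogonal, and the $\ell_1$ norms of its columns are bounded by a constant $b_\Psi$. The identity and the one-level Haar basis are examples.

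The vector $\mathbf x=[\mathbf x_\Phi^T,\mathbf x_\Psi^T]^T$ is real. The supports $S_p$ and $S_q$ of its two parts are uniformly random sets of sizes $K_p$ and $K_q$. Given $S_p$, the signs of the non-zero entries of $\mathbf x_\Phi$ are independent and uniform. All magnitudes, and the signs in $\mathbf x_\Psi$, are arbitrary. BP *succeeds* if $\mathbf x$ is the unique solution of $(P_1)$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

### 2.2. Null sequences and bad patterns

A *pattern* is a sequence $\epsilon$ with values in $\{0,\pm1\}$ and finite support $P$. Its *size* is $|P|$. With $a_+=\max(a,0)$, define

$$\Gamma_\epsilon(u)=\sum_\ell(\epsilon_\ell u_\ell)_+,\qquad \Delta_\epsilon(u)=2\Gamma_\epsilon(u)-\|u\|_1=\sum_{\ell\in P}\epsilon_\ell u_\ell-\sum_{\ell\notin P}|u_\ell|.$$

If $\epsilon=\operatorname{sgn}\mathbf x$, then $\|\mathbf x-\tau z\|_1=\|\mathbf x\|_1-\tau\Delta_\epsilon(z)$ for small $\tau>0$. By convexity, BP succeeds if and only if

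$$\Gamma_{\operatorname{sgn}\mathbf x}(z)<\tfrac12\|z\|_1\quad\text{for all non-zero } z\in\ker\mathbf D.\tag{1}$$

For a summable sequence $h$ on $\mathbb Z$, let $H(\omega)=\sum_\ell h_\ell e^{-j\omega\ell}$. We call a real $h\in\ell_1(\mathbb Z)$ a *null sequence* if $H(\omega)=0$ for $|\omega|\le\pi/\rho$. A pattern $\epsilon$ is *bad* if $\Delta_\epsilon(h)\ge0$ for some non-zero null sequence $h$, called a *witness*. Otherwise it is *good*. We denote by $\nu(\rho)$ the number of bad patterns of size $r$, counted up to translation.

## 3. THE SMALLEST BAD PATTERNS

### 3.1. Concentration of bandlimited sequences

Bounds on the $\ell_1$ concentration of bandlimited signals go back to Logan; see [13], [14]. For functions of a continuous variable, Malykhin and Ryutin [15] found the smallest measure of a set that carries half of the $L^1$ norm. We need a discrete counterpart, together with its cases of equality.

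**Lemma 1.** *Let $m\ge1$ be an integer, and let $g\in\ell_1(\mathbb Z)$ be real and non-zero, with $G(\omega)=0$ for $\pi/m\le|\omega|\le\pi$. Suppose that $|P|\le m$ and $\|g_P\|_1\ge\frac12\|g\|_1$. Then $P$ consists of $m$ consecutive integers, $g$ has constant sign on $P$, and $G$ has finitely many zeros in $[-\pi/m,\pi/m]$.*

*Proof.* Decimation by $m$ causes no aliasing, so for every integer $s$,

$$\sum_k g_{s+km}e^{-jkm\omega}=\tfrac1m e^{js\omega}G(\omega),\qquad|\omega|\le\pi/m.\tag{2}$$

Hence every residue class has positive mass $\mu_s=\sum_k|g_{s+km}|$. Put $\beta_k=(-1)^kg_{s+km}$. Taking $\omega=\pi/m$ gives $\sum_k\beta_k=0$, and therefore

$$|g_s|\le\mu_s/2.\tag{3}$$

*Two points in one class.* We claim that

$$|g_\ell|+|g_{\ell'}|<\mu_s\quad\text{if }\ell>\ell'\text{ and }\ell\equiv\ell'\not\equiv s\pmod m.\tag{4}$$

Let $x=(\ell-s)/m$ and $i=(\ell-\ell')/m$. Reflecting $g$ if necessary, we may assume $x\in t+\mathbb Z$ with $0<t\le\frac12$. Inverting (2) gives $g_\ell=\frac{\sin\pi x}{\pi}\sum_k\frac{\beta_k}{x-k}$, and similarly for $\ell'$. Thus

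$$|g_\ell|+|g_{\ell'}|=\frac{\sin\pi t}{\pi}\max_\pm\Big|\sum_k\beta_k\,c^\pm(x-k)\Big|,\qquad c^\pm(y)=\frac1y\pm\frac1{y-i}.$$

On $t+\mathbb Z$ we have

$$-\frac1{1-t}-\frac1{2-t}\le c^+\le\frac1t+\frac1{1+t},\qquad -\frac1t+\frac1{i+t}\le c^-\le\frac1t+\frac1{i-t}.$$

The second interval has length $\frac2t+\frac{2t}{i^2-t^2}\le\frac{2}{t(1-t^2)}$. The length of the first is smaller than this bound by $\frac{2-4t}{t(1+t)(2-t)}\ge0$. Since $\sum_k\beta_k=0$, we can subtract the midpoint of each interval from $c^\pm$. This gives

$$|g_\ell|+|g_{\ell'}|\le\frac{\sin\pi t}{\pi t(1-t^2)}\,\mu_s=\mu_s\prod_{n\ge2}\Big(1-\frac{t^2}{n^2}\Big)<\mu_s.$$

*Summing over classes.* Suppose that class $a$ contains $p\ge2$ points of $P$, with total mass $A$. Then $A\le\mu_a$. Averaging (4) over pairs also gives $A<\frac p2\mu_s\le(p-1)\mu_s$ for every other class $s$. Since $|P|\le m$, we can assign to each such class its own set $E$ of $p-1$ classes that miss $P$. Then $A<\frac12(\mu_a+\sum_{s\in E}\mu_s)$.

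Add these bounds, and use (3) for classes with one point. We obtain $\|g_P\|_1<\frac12\|g\|_1$, unless $P$ meets every class exactly once and $|g_s|=\mu_s/2$ for all $s\in P$. The hypothesis forces the latter case.

*Equality.* For $s\in P$, let $\sigma_s=\operatorname{sgn}g_s$. Equality in (3) gives $\sigma_s\beta_k\le0$ for $k\ne0$, so (2) becomes

$$\sigma_se^{js\omega}G(\omega)=m\sum_{k\ne0}|g_{s+km}|\big(1-e^{-jkm(\omega-\pi/m)}\big),\qquad|\omega|\le\pi/m.\tag{5}$$

The real part is positive unless all terms vanish, which happens at finitely many points. This proves the claim about zeros, and the lemma for $m=1$.

Let $m\ge2$, and suppose that $G(\pi/m-\tau)=0$ with $0<\tau<2\pi/m$. Then $e^{jkm\tau}=1$ whenever $s\in P$ and $g_{s+km}\ne0$, so the right side of (5) has period $\tau$. Choose $\omega$ and $\omega+\tau$ in the band with $G(\omega)\ne0$. Then $e^{js\tau}G(\omega+\tau)=G(\omega)$ for every $s\in P$. It follows that $e^{j\ell\tau}$ is constant on the support of $g$, so $|G|$ has period $\tau$ on $\mathbb R$. This is impossible, because $G$ vanishes on $[\pi/m,2\pi-\pi/m]$, an interval longer than $\tau$.

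The left side of (5) therefore has positive real part for all $s\in P$ and $|\omega|<\pi/m$. At $\omega=0$ this shows that the signs $\sigma_s$ agree. If $s-s'>m$ for two points of $P$, the choice $\omega=\pi/(s-s')$ gives a contradiction. Since $s-s'\ne m$, the points are consecutive. $\square$

### 3.2. Making the inequality strict

A witness may satisfy $\Delta_\epsilon(h)=0$, and this occurs at $\rho=2$. Any loss of bandwidth makes the inequality strict.

**Lemma 2.** *Let $h$ be a witness for a pattern $\epsilon$ with support $P$. There is an integer $k\ge1$ with the following property. Define*

$$W(x)=\Big(1-\frac{\sin^2(x/2k)}{(x/2k)^2}\Big)^k,\qquad h^\eta_\ell=(1-W(\eta\ell))\,h_\ell .$$

*For all small $\eta>0$, the spectrum of $h^\eta$ vanishes on $|\omega|\le\pi/\rho-\eta$, and*

$$\Delta_\epsilon(h^\eta)\ge\tfrac12\sum_{\ell\notin P}|h_\ell|W(\eta\ell)>0.\tag{6}$$

*Proof.* The function $1-W$ is the Fourier transform of an integrable function supported in $[-1,1]$, which gives the first claim. Since $0\le W\le1$ and $\Delta_\epsilon(h)\ge0$,

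$$\Delta_\epsilon(h^\eta)\ge\sum_{\ell\notin P}|h_\ell|W(\eta\ell)-\sum_{\ell\in P}|h_\ell|W(\eta\ell).$$

The support of $h$ is infinite, because $H$ vanishes on an interval. Pick $\ell_0$ in this support with $|\ell_0|>\max_{\ell\in P}|\ell|$. Choose $k$ such that $|h_{\ell_0}|\ell_0^{2k}>2\sum_{\ell\in P}|h_\ell|\ell^{2k}$. As $x\to0$, the ratio $W(x)/x^{2k}$ has a positive limit. For small $\eta$, the second sum is therefore at most half of the first. $\square$

### 3.3. Counting the bad patterns

**Proposition 1.**

*(a) Every pattern of size less than $r$ is good.*

*(b) The patterns of $r$ consecutive alternating signs are bad. If $\rho=r/(r-1)$, there are no other bad patterns of size $r$, so $\nu(\rho)=2$.*

*(c) If $\rho\ge2$, the bad patterns of size two are the pairs of opposite signs at distance at most $\rho-1$. Hence $\nu(\rho)=2(\lfloor\rho\rfloor-1)$.*

*Proof.* Let $\delta=1-1/\rho$, so that $1/r\le\delta<1/(r-1)$. If $h$ is a witness for a pattern with support $P$, put $g_\ell=(-1)^\ell h_\ell$. Then $\|g_P\|_1\ge\frac12\|g\|_1$, and $G$ vanishes on $\pi\delta\le|\omega|\le\pi$.

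(a) The function $G$ has infinitely many zeros in $|\omega|\le\pi/(r-1)$. Lemma 1 with $m=r-1$ excludes $|P|<r$.

(b) Suppose that $\delta=1/r$ and $|P|=r$. By Lemma 1 with $m=r$, the set $P$ is consecutive and $h$ alternates on it. The pattern has the signs of $h$, since otherwise deleting a point would give a smaller bad pattern.

To construct witnesses, let $m\ge2$ and $x=\ell+\frac12$, and consider the classical kernel

$$g^{(m)}_\ell=\frac{\sin(\pi x/m)}{x(m-x)}=\frac1m\left[\frac{\sin(\pi x/m)}{x}+\frac{\sin(\pi(x-m)/m)}{x-m}\right].$$

It is summable, and its spectrum vanishes on $\pi/m\le|\omega|\le\pi$. On each residue class modulo $m$, the value $|\sin(\pi x/m)|$ is constant and the terms $1/(x(m-x))$ telescope to zero. These terms are positive exactly for $0\le\ell<m$. Each such sample is thus positive and carries half of the mass of its class. Since $1-1/r\ge1/\rho$, the sequences $\pm(-1)^\ell g^{(r)}_\ell$ are witnesses for the alternating patterns.

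(c) Let $2\le m\le\rho$. Multiply $g^{(m)}$ by the $m$-periodic sequence equal to $1$ on class $0$, to $-1$ on class $m-1$, and to zero elsewhere. This sequence has zero mean, so the spectrum of the product vanishes on $|\omega|\le\pi/m$. The product is a witness for opposite signs at $0$ and $m-1$.

For opposite signs at $0$ and $m-1$ with $m>\rho$, let $q_\ell=\cos(\pi(\ell+\frac12)/m)/\cos(\pi/2m)$. For two equal signs, let $q_\ell=1$. In both cases $|q_\ell|\le1$, and $q$ matches the pattern on $P$ up to a global sign. If the pattern were bad, Lemma 2 would give $h^\eta$ with $\sum_\ell q_\ell h^\eta_\ell=0$ and $\Delta_\epsilon(h^\eta)>0$. These two relations are incompatible. $\square$

Good patterns satisfy a uniform inequality that also applies to sequences which are not null.

**Lemma 3.** *The number $\nu(\rho)$ is finite. Moreover, there are $\theta\in[0,\frac12)$, $C_0>0$ and a real even filter $\kappa$, whose frequency response is smooth and compactly supported in $(-\pi/\rho,\pi/\rho)$, such that*

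$$\Gamma_\epsilon(u)\le\theta\|u\|_1+C_0\|\kappa*u\|_1\tag{7}$$

*for all good patterns $\epsilon$ of size at most $r$ and all real $u\in\ell_1(\mathbb Z)$.*

*Proof.* For $i\ge2$, let $\kappa^i$ be a filter of this kind with response one on $|\omega|\le(1-1/i)\pi/\rho$. Consider patterns $\epsilon^i$ of size at most $r$ and sequences $u^i$ with

$$\|u^i\|_1=1,\qquad\|\kappa^i*u^i\|_1\to0,\qquad\liminf_i\Gamma_{\epsilon^i}(u^i)\ge\tfrac12 .$$

We claim that a subsequence of $\epsilon^i$ consists of translates of one bad pattern.

Pass to a subsequence along which the size and the ordered signs are constant, and each gap is either constant or tends to infinity. Then $\epsilon^i$ is a sum of translates of fixed patterns $\zeta^1,\dots,\zeta^p$ that drift apart. Recentre $u^i$ at each of them and extract pointwise limits $h^1,\dots,h^p$. These satisfy $\sum_a\|h^a\|_1\le1$ and $\sum_a\Gamma_{\zeta^a}(h^a)\ge\frac12$.

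For fixed $n$ and large $i$ we have $\kappa^n*\kappa^i=\kappa^n$. Dominated convergence gives $\kappa^n*h^a=0$ for every $n$, so each $h^a$ is null. Some $h^a$ is therefore a witness for $\zeta^a$. By Proposition 1(a), this pattern has size $r$. Hence $p=1$, which proves the claim.

Applied to bad patterns and their normalised witnesses, the claim shows that $\nu(\rho)$ is finite. If (7) failed for every choice $(\theta,C_0,\kappa)=(\frac12-\frac1i,\,i,\,\kappa^i)$, the normalised counterexamples would contradict the claim. $\square$

## 4. UNION OF A DCT FRAME AND A LOCAL BASIS

### 4.1. Building a descent direction

A pattern $\epsilon$ with support $P$ *occurs at* $a$ if $\operatorname{sgn}(\mathbf x_\Phi)_{\ell+a}=\epsilon_\ell$ for all $\ell\in P$. The symmetries of the cosine allow us to fold a witness into the kernel of $\Phi$.

**Proposition 2.** *For each bad pattern there is a deterministic set of $o(M)$ exceptional positions such that BP fails whenever the pattern occurs at any other position.*

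*Proof.* Take $h^\eta$ from Lemma 2 with $\eta=\pi/2M$. For $n<N$ we have $\omega_n\le\pi/\rho-\eta$, so $\sum_\ell h^\eta_\ell\cos(\omega_n(\ell+a))=0$.

As a function of $i$, the value $\cos(\omega_ni)$ is even, changes sign under a shift by $2M$, and vanishes at $M$. The vector $(\sqrt{2/M}\cos\omega_ni)_{n<N}$ can therefore be written as $\Phi e^{(i)}$. Here $e^{(i)}$ is the $i$-th unit vector for $0<i<M$. In general $\|e^{(i)}\|_1\le1$, except for $i\in2M\mathbb Z$, where the norm is $\sqrt2$.

Thus $z=\sum_\ell h^\eta_\ell e^{(\ell+a)}$ lies in $\ker\Phi$. Suppose that the pattern occurs at $a$, with $P+a\subset(0,M)$. For small $\tau>0$, the triangle inequality gives

$$\|\mathbf x_\Phi-\tau z\|_1\le\|\mathbf x_\Phi\|_1-\tau\big(\Delta_\epsilon(h^\eta)-E_a\big),\qquad E_a=\sum_{\ell+a\in2M\mathbb Z}|h_\ell|.$$

Fix $\alpha\in(0,1)$ and let $T=\sum_{|\ell|\ge\alpha M}|h_\ell|>0$. By (6), for large $M$ we have $\Delta_\epsilon(h^\eta)\ge c_\alpha T$, with $c_\alpha>0$ independent of $M$. On the other hand, $\sum_{\alpha M\le a<M}E_a\le T$. The norm thus decreases for all but $\alpha M+1/c_\alpha+O(1)$ positions. Since $\alpha$ is arbitrary, the result follows. $\square$

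### 4.2. Controlling the local atoms

The next lemma lets us include a linear number of local atoms. Its proof combines chaining with Maurey's empirical method [16]. A related linear guarantee for randomly subsampled unitary matrices appears in [7].

**Lemma 4.** *For all $b\ge1$ and $\gamma>0$ there is $\beta>0$ with the following property. Let $\mathbf B$ be a real $n\times n'$ matrix, with $n'\le bn$ and entries bounded in modulus by $b/\sqrt n$. Put*

$$\mathcal T=\{\mathbf Bz:\ \|z\|_1\le1,\ \|\mathbf Bz\|_1\le b\}.$$

*If $S$ is a uniformly random set of a given size at most $\beta n$, then $\sup_{w\in\mathcal T}\|w_S\|_1\le\gamma$ with probability tending to one as $n\to\infty$, uniformly in $\mathbf B$.*

*Proof.* All constants depend only on $b$. Each $w\in\mathcal T$ is the mean of a random vector that equals zero or a signed column of $\mathbf B$. The average $\bar w$ of $m\le n$ independent copies satisfies $\mathbb E\|\bar w-w\|_4^4\le C/(nm^2)$. There are at most $\binom{2n'+m}{m}\le(Cn/m)^m$ possible averages. Hence this many $\ell_4$ balls of radius $Cn^{-1/4}m^{-1/2}$ cover $\mathcal T$.

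Choose a point of $\mathcal T$ in each ball that meets it. By the inequality $\|v\|_2\le\|v\|_1^{1/3}\|v\|_4^{2/3}$, every $w\in\mathcal T$ has a chosen point $w^{(m)}$ with

$$\|w-w^{(m)}\|_2\le Cn^{-1/6}m^{-1/3}.$$

The same bound holds for $w^{(1/2)}=0$.

Let $\xi_i$ be independent Bernoulli variables of mean $2\beta$. With probability tending to one, their sum lies in $[\beta n,3\beta n]$. On this event we may couple $S$ to lie inside $\{i:\xi_i=1\}$.

Let $m$ run over the powers of two $1,2,\dots,m_*$, where $\beta n/2<m_*\le\beta n$. At level $m$ there are at most $(C_1n/m)^{2m}$ vectors $v=|w^{(m)}|-|w^{(m/2)}|$, with $C_1\ge e$. Each has Euclidean norm at most $Cn^{-1/6}m^{-1/3}$. By Hoeffding's inequality, all of them satisfy

$$\sum_i(\xi_i-2\beta)v_i\le\|v\|_2\sqrt{2m\log(C_1n/m)},$$

except with probability $(C_1n/m)^{-2m}\le n^{-2}$. Summing over the $O(\log n)$ levels gives, for all $w\in\mathcal T$,

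$$\|w_S\|_1\le\sqrt{3\beta n}\,\|w-w^{(m_*)}\|_2+2\beta b+C\sum_m\Big(\frac mn\Big)^{1/6}\sqrt{\log\frac{C_1n}{m}}\le C\beta^{1/7}.$$

It remains to choose $\beta$ small. $\square$

**Proposition 3.** *There are an integer $L$ and a constant $c>0$, depending only on $\rho$ and $b_\Psi$, with the following property. Let $K_p=o(N)$ and $K_q\le cN$. Outside an event of probability $o(1)$, BP succeeds whenever every window of $2L$ consecutive entries of $\operatorname{sgn}\mathbf x_\Phi$ is a good pattern of size at most $r$.*

*Proof.* Let $\Phi u+\Psi v=0$ with $\|u\|_1+\|v\|_1=1$. Take $\theta$, $C_0$ and $\kappa$ from Lemma 3, and put $\epsilon=\operatorname{sgn}\mathbf x_\Phi$. By (1), it suffices to prove $\Gamma_\epsilon(u)+\|v_{S_q}\|_1<\frac12$ for all such pairs simultaneously.

Extend $u$ to $\mathbb Z$ by

$$\tilde u_\ell=\sqrt{2/M}\sum_{n<M}(\mathbf Uu)_n\cos(\omega_n\ell).$$

By orthogonality, $\tilde u_\ell=u_\ell$ for $0<\ell<M$, and $\tilde u_0=\sqrt2u_0$. By the symmetries of the cosine, any $M$ consecutive samples of $\tilde u$ have $\ell_1$ norm at most two.

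Let $w$ be the restriction of $\kappa*\tilde u$ to $[0,M)$, so that $\|w\|_1\le2\|\kappa\|_1$. For large $N$, the response $\hat\kappa$ vanishes at $\omega_n$ for $N\le n<M$. Hence

$$w_\ell=-\sqrt{2/M}\sum_{n<N}\hat\kappa(\omega_n)(\Psi v)_n\cos(\omega_n\ell),\qquad v=-\Psi^T\Phi u.$$

Since $\Psi$ is local, the matrices mapping $v$ to $w$ and $u$ to $v$ have entries $O(N^{-1/2})$. Lemma 4 applies to both.

Next, consider the partition of unity $\chi_i(\ell)=(1-|\ell/L-i|)_+$. Let $J$ index the functions whose supports meet $S_p$. Because $K_p=o(N)$, these supports lie in $(0,M)$ w.h.p. Applying (7) in each window gives

$$\Gamma_\epsilon(u)=\sum_{i\in J}\Gamma_\epsilon(\chi_i\tilde u)\le\theta+C_0\sum_{i\in J}\|\kappa*(\chi_i\tilde u)\|_1.$$

The value of $\kappa*(\chi_i\tilde u)-\chi_i\cdot(\kappa*\tilde u)$ at $\ell$ is

$$\sum_k\kappa_k\tilde u_{\ell-k}\big(\chi_i(\ell-k)-\chi_i(\ell)\big).$$

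For $i\in J$, a term vanishes unless $\ell$ or $\ell-k$ lies in $[0,M)$. Moreover, $\sum_i|\chi_i(\ell-k)-\chi_i(\ell)|\le2|k|/L$. Therefore

$$\Gamma_\epsilon(u)+\|v_{S_q}\|_1\le\theta+\frac{8C_0}{L}\sum_k|k\kappa_k|+C_0\sum_{|k|<2L}\|w_{S_p+k}\|_1+\|v_{S_q}\|_1,$$

where the shifts are taken modulo $M$.

Let $\gamma=(\frac12-\theta)/4$, and fix $L$ so that the second term is at most $\gamma$. Each set $S_p+k$ is uniformly distributed and has size $o(M)$. By Lemma 4, the third term is at most $\gamma$ w.h.p., for all pairs $(u,v)$. The same holds for the fourth term if $c$ is small. The total is less than $\frac12$. $\square$

### 4.3. The probability of success

We can now state the main result.

**Theorem 1.** *Fix $\rho>1$, and consider the dictionary and signal model of Section 2.1. There is $c=c(\rho,b_\Psi)>0$ such that, uniformly over $0\le K_p\le M$ and $0\le K_q\le cN$,*

$$\mathbb P(\text{BP succeeds})=\exp\Big(-\frac{\nu(\rho)}{2^r}\,\frac{K_p^{\,r}}{M^{r-1}}\Big)+o(1)\qquad(N\to\infty).\tag{8}$$

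*Here $2\le\nu(\rho)<\infty$. Moreover, $\nu(\rho)=2(\lfloor\rho\rfloor-1)$ for $\rho\ge2$, and $\nu(\rho)=2$ for $\rho=r/(r-1)$.*

*Proof.* The claims about $\nu$ follow from Proposition 1 and Lemma 3. By passing to subsequences, we may assume that $\nu M(K_p/2M)^r\to\lambda\in[0,\infty]$.

Suppose first that $\lambda<\infty$, so that $K_p=o(N)$. Let $X$ count the occurrences of bad patterns of size $r$. The probability that some window of length $2L$ contains more than $r$ atoms is $O(M(K_p/M)^{r+1})=o(1)$. The expected number of occurrences at exceptional positions is also $o(1)$. By Propositions 1(a), 2 and 3,

$$\mathbb P(\text{BP succeeds})=\mathbb P(X=0)+o(1).$$

If $\lambda=0$, then $\mathbb EX\to0$ and (8) follows. Otherwise $K_p\to\infty$, and any $i$ given positions carry given non-zero signs with probability $(1+o(1))(K_p/2M)^i$, for fixed $i$. In the $p$-th factorial moment of $X$, the tuples of disjoint occurrences thus contribute $\lambda^p+o(1)$.

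Split any other compatible tuple into connected groups of overlapping occurrences. Each group has $O(M)$ placements and covers at least $r$ positions. At least one group covers $r+1$ positions or more. These tuples contribute $O(K_p/M)=o(1)$. Hence $X$ converges to a Poisson variable of mean $\lambda$, which proves (8).

Finally, let $\lambda=\infty$. For any finite $\lambda'$, take a random subset of $S_p$ whose size corresponds to $\lambda'$. It contains a non-exceptional occurrence with probability $1-e^{-\lambda'}+o(1)$. Proposition 2 applies whatever the other atoms are, so the probability of success tends to zero. $\square$

**Remark 1.** For $M=2N$, formula (8) reads $\exp(-K_p^2/4N)+o(1)$. Up to an event of vanishing probability, BP fails exactly when two neighbouring cosines have opposite signs. The number of local atoms does not affect the limit, as long as it is at most $cN$.

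## 5. EXTENSION TO OTHER FRAMES AND PENALTIES

A *real Vandermonde frame* is an $N\times M$ matrix with entries $c_\ell Q_n(t_\ell)$. Here the $t_\ell$ are distinct real numbers, the $c_\ell$ are real and non-zero, and $Q_0,\dots,Q_{N-1}$ is a basis of the real polynomials of degree less than $N$.

The ratio $\cos((n+\frac12)\alpha)/\cos(\alpha/2)$ is a polynomial of degree $n$ in $\cos\alpha$. This class therefore contains the cosine frames on every grid of frequencies in $[0,\pi)$, with any normalisation of the atoms. Our signal model is invariant under permutations and sign changes, so we may assume that $t_0<\dots<t_{M-1}$ and $c_\ell>0$.

The following lemma is a discrete relative of the bound on sets carrying half of an $L^1$ norm in [17].

**Lemma 5.** *Let $\Phi$ be such a frame. Consider $n\ge2$ disjoint blocks of $s$ consecutive indices, where $n(s-1)\ge N$. For one of these blocks $B$, there is $z\in\ker\Phi$ that is supported on the union of the blocks, strictly alternates in sign on $B$, and satisfies $\|z_B\|_1\ge\frac12\|z\|_1$.*

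*Proof.* Let $I$ be the union of the blocks. For $\ell\in I$, put $d_\ell^{-1}=c_\ell\prod_{i\in I\setminus\{\ell\}}(t_\ell-t_i)$. These numbers alternate in sign. A divided difference on $ns$ points annihilates polynomials of degree at most $ns-2$. Hence $z_\ell=d_\ell\,p(t_\ell)$, extended by zero, lies in $\ker\Phi$ for every polynomial $p$ of degree less than $n$.

Choose $\xi_1<\dots<\xi_{n-1}$ strictly separating the nodes of consecutive blocks. Define

$$\Omega(t)=\prod_i(t-\xi_i),\qquad R_i(t)=\frac1{t-\xi_{i-1}}-\frac1{t-\xi_i}\quad(1\le i\le n),$$

omitting the terms with $\xi_0$ and $\xi_n$. The function $R_i$ is positive on block $i$ and negative on the others. Since $\sum_iR_i=0$, some $i$ satisfies $\sum_{\ell\in I}|d_\ell\Omega(t_\ell)|R_i(t_\ell)\ge0$. The polynomial $p=\Omega R_i$ gives the required vector. $\square$

A penalty $f:\mathbb R^M\to\mathbb R$ is *symmetric* if it is invariant under permutations and sign changes. Convex examples include the $\ell_1$ norm, the elastic net and sorted $\ell_1$ norms. Fixed weights can be absorbed into the $c_\ell$.

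**Theorem 2.** *Fix $\rho>1$ and let $s=\lfloor\rho/(\rho-1)\rfloor+1$. There is $c=c(\rho)>0$ with the following property. Let $\Phi$ be any deterministic real Vandermonde frame with $M=\lceil\rho N\rceil$, and draw $\mathbf x_\Phi$ as in Section 2.1. Suppose that $K_p/N^{1-1/s}\to\infty$ and $K_p\le cN$. Then w.h.p. there is $\mathbf x'\ne\mathbf x_\Phi$ such that*

$$\Phi\mathbf x'=\Phi\mathbf x_\Phi\quad\text{and}\quad f(\mathbf x')\le f(\mathbf x_\Phi)\ \text{ for every symmetric convex } f.$$

*Proof.* Let $4c=\rho/s-1/(s-1)$, which is positive. Form $\lfloor M/s\rfloor$ disjoint blocks of $s$ consecutive indices. Call a block *empty* if $\mathbf x_\Phi$ vanishes on it, and *active* if $\mathbf x_\Phi$ strictly alternates on it. The expected number of active blocks tends to infinity, and their indicators are pairwise negatively correlated. For any fixed $m$, there are thus at least $m$ active blocks w.h.p.

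Choose a set $X$ of $m$ active blocks at random, and let $\mathcal E$ consist of $X$ and all empty blocks. Condition on $\mathcal E$. By symmetry, $X$ is a uniformly random $m$-subset of $\mathcal E$. For large $N$,

$$N/(s-1)+2cN\le|\mathcal E|\le\rho N.$$

Call $B\in\mathcal E$ *weak for* $Y\subset\mathcal E$ if it admits a kernel vector as in Lemma 5, supported on $B$ and the blocks of $\mathcal E\setminus Y$. This property is inherited by subsets of $Y$, and is unaffected by adding $B$ to $Y$. By Lemma 5, fewer than $N/(s-1)$ blocks of $\mathcal E\setminus Y$ are not weak for $Y$. If $|Y|\le cN$, the weak blocks therefore form a fraction at least $\alpha=c/\rho$ of $\mathcal E\setminus Y$.

Let $p$ be the probability that no member of $X$ is weak for $X$. To bound it, draw a uniformly random $Y\subset\mathcal E$ of size $m^3$. Let $Z$ be the fraction of its members that are weak for $Y$. Conditioning on all members but one gives $\mathbb EZ\ge\alpha$, so $\mathbb P(Z\ge\alpha/2)\ge\alpha/2$.

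Let $V$ be the fraction of $m$-subsets $X'\subset Y$ with no member weak for $X'$. Then $\mathbb EV=p$ and $V\le(1-Z)^m$. Two independent $m$-subsets of $Y$ intersect with probability at most $1/m$, and the same holds in $\mathcal E$. Conditioned on being disjoint, the two pairs have the same distribution. Hence $\operatorname{Var}V\le2/m$, and Chebyshev's inequality gives

$$p\le(1-\alpha/2)^m+2/\sqrt{\alpha m}.$$

Since $m$ is arbitrary, w.h.p. some active block $B$ admits such a kernel vector $z$, supported on $B$ and empty blocks. Choose its sign to match $\mathbf x_\Phi$ on $B$, and put $\mathbf x'=\mathbf x_\Phi-\tau z$ with $\tau>0$ small. The $K_p$ largest magnitudes of $\mathbf x'$ remain on $S_p$, none of them has increased, and $\|\mathbf x'\|_1\le\|\mathbf x_\Phi\|_1$. Thus, for every $k$, the sum of the $k$ largest magnitudes has not increased.

By rearrangement and summation by parts, every linear functional is at most as large at $\mathbf x'$ as at some signed permutation of $\mathbf x_\Phi$. The vector $\mathbf x'$ therefore lies in the convex hull of these signed permutations, and $f(\mathbf x')\le f(\mathbf x_\Phi)$. $\square$

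**Remark 2.** If $\rho/(\rho-1)$ is not an integer, then $s=r$. Plain BP on the uniform grid then attains the best exponent in this whole class of frames and penalties. At the jumps $\rho=2,\frac32,\frac43,\dots$ we have $s=r+1$, and we do not determine whether another grid or penalty gains this one step.

## 6. COMPARISON WITH PROSPARSE

Let $\Psi$ be the one-level Haar basis and let $K_p=K_q=K$. Prony's method recovers the cosines from any $4K$ consecutive clean samples [2], and the variant in [3] requires at least $3K$. The following spacing estimates are of the kind established in [4].

Suppose that $K\le\frac13\sqrt{N\ln N}$. There are at least $N^{1/2-o(1)}$ disjoint windows of $4K$ samples aligned with the Haar pairs. Each is clean with probability

$$\prod_{i<K}\Big(1-\frac{4K}{N-i}\Big)\ge N^{-4/9-o(1)}.$$

These events are pairwise negatively correlated, so a clean window exists w.h.p. Conversely, if $K\ge\sqrt{N\ln N}$, a clean window of $3K$ samples exists with probability at most $Ne^{-3K^2/N}\to0$.

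The balanced threshold of ProSparse is thus of order $\sqrt{N\log N}$ at every redundancy. By Theorem 1, it exceeds that of BP by a factor of order $\sqrt{\log N}$ when $\rho\ge2$. When $1<\rho<2$, the threshold of BP is at least of order $N^{2/3}$ and the comparison is reversed.

## 7. CONCLUSIONS

We have obtained the limiting probability of success of Basis Pursuit in the union of a DCT frame of fixed redundancy and a local basis, for random supports and signs and up to a small constant fraction of local atoms. Failure is caused by clusters of $\lceil\rho/(\rho-1)\rceil$ cosines. Away from the jumps of the resulting staircase, no change of grid, weights or symmetric convex penalty improves the exponent. The twofold redundancy tested in [3] is exactly the point at which ProSparse overtakes Basis Pursuit on balanced signals.
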